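# A Short Proof of Cut Elimination for the Grafted Hypersequent Calculus for K5

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kuznets and Lellmann showed that their grafted hypersequent calculus for the modal logic K5 admits elimination of both of its cut rules and derives every theorem of K5 without them. We give a short proof that never leaves the original calculus. An underivable grafted hypersequent is maximised first in its trunk and then in its crown, and the result is a countermodel. No auxiliary calculus, labels, proof search or permutation of rules is needed. The argument also covers their calculi for KD5 and for the two logics of shift reflexivity. For K5 we add an independent syntactic cut elimination procedure, in which one replacement lemma handles both premisses of both cut rules.

## 1 Introduction

The Euclideanness axiom

$$(5)\quad \Diamond\Box p\to\Box p$$

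is a well-known obstacle to cut elimination in ordinary sequent calculi. Kuznets and Lellmann [KL16] overcame it with *grafted hypersequents*, which consist of a sequent, the *trunk*, and a hypersequent, the *crown*. The trunk describes one world and the crown describes its successors. Their main theorem [KL16, Theorem 4.13] says that both the trunk cut and the crown cut can be eliminated from derivations in their calculus for K5, and that the cut-free calculus $\mathcal R_{\mathsf{K5}}$ derives all theorems of this logic.

The difficulty is that the crown rules, including the structural ones, apply only when the trunk is empty. The two proofs in [KL16] cope with this as follows.

- The *syntactic proof* permutes derivations into a layered normal form. It removes crown cuts by two shifting lemmata, and trunk cuts by a separate multicut argument involving further permutations.
- The *semantic proof* passes to a cumulative variant of the calculus and from there to tableaux. These use two kinds of crown prefixes, *limbs* and *twigs*, to record which worlds the root can see. A terminating saturation procedure yields completeness. Tableaux with the rules in a suitable order are then translated back.

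Our proof rests on the observation that the successors of the root need not be recorded. They can be determined at the end: the root sees those crown components whose antecedent contains $A$ whenever its own contains $\Box A$. Since the origin of a component no longer matters, the crown can simply be a maximal underivable set of sequents. The restriction to empty trunks is respected by keeping the crown fixed while the trunk is maximised, and discarding the trunk before the crown is maximised.

Section 3 contains the entire proof, for arbitrary grafted hypersequents and both cut rules. It uses one induction on derivations, for soundness, and one on formulae, to verify the countermodel. The next two sections are supplements. Section 4 recovers a step-by-step elimination procedure for K5 without normal forms, and Section 5 adapts the proof of Section 3 to the other three calculi of [KL16]. We do not revisit the complexity bounds of that paper, and we use none of its results.

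**Related Work.** The closest later work we know is by van der Giessen, Jalali and Kuznets [GJK23], who prove cut-free completeness of *layered sequent* calculi for K5 and several extensions. Their countermodel comes from a terminating proof search, and their sequents retain the two kinds of crown components. Obtaining the theorem about $\mathcal R_{\mathsf{K5}}$ from theirs would still require ordering the rule applications and translating. Kushida [Kus26] proves syntactic cut elimination for a different hypersequent calculus for K5, with two sorts of sequents.

The general methods we use are established ones. Countermodels built from maximal or saturated underivable hypersequents appear in the work of Lahav [Lah13] and of Restall [Res07], whose calculus for S5 underlies the crown rules. Our accessibility relation is adapted from that of the canonical model [BdRV01]. The replacement lemma follows Belnap's method of substituting for the ancestors of a cut formula [Bel82], which goes back to Curry. It takes over the role of the shifting lemmata that [KL16] adapts from [CMM10]. Our contribution is to make these methods apply directly to $\mathcal R_{\mathsf{K5}}$.

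**Preliminaries and Notation.** Formulae are built from variables $p,q,\dots$ and $\bot$ using $\wedge,\vee,\to,\Box$, with $\neg$ and $\Diamond$ defined as usual. We use standard Kripke models $(W,R,\sigma)$ and call $v$ a *successor* of $w$ if $wRv$. A model is *Euclidean* if $wRu$ and $wRv$ imply $uRv$. The logic K5 is the least normal modal logic containing (5). Its theorems hold throughout every Euclidean model, since its axioms do and its rules preserve this property.

A *signed formula* has the form $\mathsf TA$ or $\mathsf FA$. We represent a *sequent* $\Gamma\Rightarrow\Delta$ by the finite multiset of all $\mathsf TA$ with $A\in\Gamma$ and all $\mathsf FB$ with $B\in\Delta$. The letters $S,U,X,Y,Z$ denote sequents, a comma denotes multiset union, and $\varepsilon$ is the empty sequent. A world *refutes* a sequent if it makes all its $\mathsf T$-signed formulae true and all its $\mathsf F$-signed formulae false.

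## 2 The Grafted Hypersequent Calculus for K5

**Definition 2.1** (Grafted hypersequents)**.** A *hypersequent* is a finite, possibly empty multiset $U_1\mid\dots\mid U_n$ of sequents, its *components*. A *grafted hypersequent* $S\parallel\mathcal H$ has a sequent $S$ as its *trunk* and a hypersequent $\mathcal H$ as its *crown*. A world $w$ *refutes* $S\parallel\mathcal H$ if it refutes $S$ and each component of $\mathcal H$ is refuted by some successor of $w$. A grafted hypersequent is *valid* if no world of a Euclidean model refutes it.

Thus $w$ refutes a grafted hypersequent exactly when its formula interpretation from [KL16] is false at $w$.

To treat the propositional rules together, we call the signed formulae $a$ in the following table *Boolean* and assign to each its *alternatives* $X_1,\dots,X_k$, where $0\le k\le2$. A world refutes $a$ iff it refutes one of the alternatives.

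| $a$ | $X_1$ | $X_2$ |
|---|---|---|
| $\mathsf T\bot$ | | |
| $\mathsf T(A\wedge B)$ | $\mathsf TA,\mathsf TB$ | |
| $\mathsf F(A\wedge B)$ | $\mathsf FA$ | $\mathsf FB$ |
| $\mathsf T(A\vee B)$ | $\mathsf TA$ | $\mathsf TB$ |
| $\mathsf F(A\vee B)$ | $\mathsf FA,\mathsf FB$ | |
| $\mathsf T(A\to B)$ | $\mathsf FA$ | $\mathsf TB$ |
| $\mathsf F(A\to B)$ | $\mathsf TA,\mathsf FB$ | |

**Definition 2.2** (The calculus)**.** The system $\mathcal R_{\mathsf{K5}}$ has the trunk and crown rules of Figure 1. Adding the two cut rules gives $\mathcal R_{\mathsf{K5}}\mathsf{Cut}$. Unless cuts are mentioned, *derivable* and $\vdash$ refer to $\mathcal R_{\mathsf{K5}}$.

These are the rules of [KL16, Figures 1–3] in signed notation.

---

Figure 1: The rules. In $\mathsf{Prop}$, the signed formula $a$ is Boolean with alternatives $X_1,\dots,X_k$.

Trunk rules:

$$\frac{}{S,\mathsf Tp,\mathsf Fp\parallel\mathcal H}\,\mathsf{Init}\qquad
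\frac{S,X_1\parallel\mathcal H\quad\cdots\quad S,X_k\parallel\mathcal H}{S,a\parallel\mathcal H}\,\mathsf{Prop}$$

$$\frac{S\parallel\mathcal H\mid U,\mathsf TA}{S,\mathsf T\Box A\parallel\mathcal H\mid U}\,\Box_L\qquad
\frac{S\parallel\mathcal H\mid\mathsf FA}{S,\mathsf F\Box A\parallel\mathcal H}\,\Box_R\qquad
\frac{S\parallel\mathcal H}{S,X\parallel\mathcal H}\,\mathsf W\qquad
\frac{S,a,a\parallel\mathcal H}{S,a\parallel\mathcal H}\,\mathsf C$$

Crown rules:

$$\frac{}{\varepsilon\parallel\mathcal H\mid U,\mathsf Tp,\mathsf Fp}\,\mathsf{Init}\qquad
\frac{\varepsilon\parallel\mathcal H\mid U,X_1\quad\cdots\quad\varepsilon\parallel\mathcal H\mid U,X_k}{\varepsilon\parallel\mathcal H\mid U,a}\,\mathsf{Prop}$$

$$\frac{\varepsilon\parallel\mathcal H\mid U,\mathsf TA}{\varepsilon\parallel\mathcal H\mid\mathsf T\Box A\mid U}\,\mathsf 5\qquad
\frac{\varepsilon\parallel\mathcal H\mid\mathsf FA}{\varepsilon\parallel\mathcal H\mid\mathsf F\Box A}\,\mathsf K$$

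$$\frac{\varepsilon\parallel\mathcal H\mid U}{\varepsilon\parallel\mathcal H\mid U,X}\,\mathsf{IW}\qquad
\frac{\varepsilon\parallel\mathcal H\mid U,a,a}{\varepsilon\parallel\mathcal H\mid U,a}\,\mathsf{IC}\qquad
\frac{\varepsilon\parallel\mathcal H}{\varepsilon\parallel\mathcal H\mid U}\,\mathsf{EW}\qquad
\frac{\varepsilon\parallel\mathcal H\mid U\mid U}{\varepsilon\parallel\mathcal H\mid U}\,\mathsf{EC}$$

Cut rules:

$$\frac{S,\mathsf FA\parallel\mathcal H\qquad S',\mathsf TA\parallel\mathcal H'}{S,S'\parallel\mathcal H\mid\mathcal H'}\,\mathsf{Cut_t}\qquad
\frac{\varepsilon\parallel\mathcal H\mid U,\mathsf FA\qquad\varepsilon\parallel\mathcal H'\mid U',\mathsf TA}{\varepsilon\parallel\mathcal H\mid\mathcal H'\mid U,U'}\,\mathsf{Cut_c}$$

---

The soundness argument is that of [KL16, Proposition 3.3].

**Proposition 2.3** (Soundness)**.** *Every grafted hypersequent derivable in $\mathcal R_{\mathsf{K5}}\mathsf{Cut}$ is valid.*

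*Proof.* By induction on the derivation. Suppose that a world $w$ of a Euclidean model refutes the conclusion of a rule. This rule cannot be $\mathsf{Init}$. For $\mathsf{Prop}$, $\Box_L$, $\Box_R$, weakening and contraction, the truth conditions show directly that $w$ refutes a premiss. The same holds for a cut, where the premiss is selected by the truth value of $A$ at the world refuting $S,S'$ or $U,U'$.

For $\mathsf 5$, let $u$ and $v$ be successors of $w$ refuting $\mathsf T\Box A$ and $U$. Then $uRv$, so $v$ refutes $U,\mathsf TA$, and $w$ refutes the premiss.

For $\mathsf K$, let $u$ be a successor of $w$ refuting $\mathsf F\Box A$. Then $u$ sees every successor of $w$ and also a world where $A$ is false. As the trunk is empty, $u$ refutes the premiss. □

## 3 Cut Elimination via Maximal Trunks and Crowns

For a sequent $S$, put $S^\Box:=\{\mathsf TA:\mathsf T\Box A\in S\}$.

**Lemma 3.1** (Countermodel)**.** *Every underivable grafted hypersequent $S_0\parallel\mathcal H_0$ is refuted in a finite Euclidean model.*

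*Proof.* By weakening and contraction, repetitions in the trunk do not affect derivability. Neither do repetitions in the crown, provided the trunk is empty. In these places we treat sequents and hypersequents as sets. We use only signed subformulae of the formulae in $S_0\parallel\mathcal H_0$, so there are finitely many such sets, and the maximal ones chosen below exist.

**The trunk.** Choose a set $r\supseteq S_0$, maximal under inclusion, such that $r\parallel\mathcal H_0$ is underivable. Let $\mathcal H_1$ have the components

$$r^\Box,U\quad(U\in\mathcal H_0)\qquad\text{and}\qquad r^\Box,\mathsf FB\quad(\mathsf F\Box B\in r).$$

Then $\varepsilon\parallel\mathcal H_1$ is underivable. Otherwise, we could move each displayed copy of $r^\Box$ to the trunk by $\Box_L$, and then each displayed $\mathsf FB$ by $\Box_R$. This leaves the crown $\mathcal H_0$ and a trunk all of whose members lie in $r$, so $\mathsf C$ and $\mathsf W$ would give $r\parallel\mathcal H_0$.

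**The crown.** Choose a set of sequents $\mathcal H\supseteq\mathcal H_1$, maximal under inclusion, such that $\varepsilon\parallel\mathcal H$ is underivable. Let $M$ be the set of inclusion-maximal components of $\mathcal H$. For any hypersequent $\mathcal J$ built from our signed subformulae,

$$\varepsilon\parallel\mathcal H\mid\mathcal J\ \text{ is underivable}\iff\text{each component of $\mathcal J$ is included in a member of $M$.}\tag{$*$}$$

Indeed, the left side implies $\mathcal J\subseteq\mathcal H$ by maximality. Given the right side, $\mathsf{IW}$ and $\mathsf{EC}$ would turn a derivation of $\varepsilon\parallel\mathcal H\mid\mathcal J$ into one of $\varepsilon\parallel\mathcal H$.

**The model.** Let $W$ be the disjoint union of $\{r\}$ and $M$, and define

$$wRv\iff v\in M\text{ and }w^\Box\subseteq v,\qquad\qquad w\in\sigma(p)\iff\mathsf Tp\in w.$$

We check three properties, using the fact that a rule with an underivable conclusion has an underivable premiss.

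1. *If $a\in w$ is Boolean, then $w$ includes an alternative of $a$.*

   For $w=r$, the rule $\mathsf{Prop}$ shows that some $r,X_i\parallel\mathcal H_0$ is underivable. Hence $X_i\subseteq r$ by maximality. For $w\in M$, the grafted hypersequent $\varepsilon\parallel\mathcal H\mid w,a$ is underivable by $(*)$, and hence so is some $\varepsilon\parallel\mathcal H\mid w,X_i$. By $(*)$, the set $w\cup X_i$ is included in a member of $M$, which can only be $w$.

2. *If $w,v\in M$, then $wRv$.*

   Let $\mathsf T\Box A\in w$. By $(*)$, the grafted hypersequent $\varepsilon\parallel\mathcal H\mid\mathsf T\Box A\mid v$ is underivable. By the rule $\mathsf 5$, so is $\varepsilon\parallel\mathcal H\mid v,\mathsf TA$. Now $(*)$ and the maximality of $v$ give $\mathsf TA\in v$.

3. *If $\mathsf F\Box B\in w$, then some successor of $w$ contains $\mathsf FB$.*

   For $w=r$, take a member of $M$ including the component $r^\Box,\mathsf FB$ of $\mathcal H_1$. For $w\in M$, the grafted hypersequent $\varepsilon\parallel\mathcal H\mid\mathsf F\Box B$ is underivable by $(*)$. By the rule $\mathsf K$, so is $\varepsilon\parallel\mathcal H\mid\mathsf FB$. Thus some $v\in M$ contains $\mathsf FB$ by $(*)$, and $wRv$ by Property 2.

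All successors lie in $M$, so the model is Euclidean by Property 2.

Next, every world $w$ refutes every signed formula in $w$, by induction on the formula. For variables this holds because $\mathsf{Init}$ prevents $w$ from containing both $\mathsf Tp$ and $\mathsf Fp$. The case $\mathsf F\bot$ is trivial. The Boolean cases follow from Property 1, which also excludes $\mathsf T\bot$. The case $\mathsf T\Box A$ follows from the definition of $R$, and the case $\mathsf F\Box B$ from Property 3.

In particular, $r$ refutes $S_0$. For each $U\in\mathcal H_0$, some $v\in M$ includes $r^\Box,U$. This $v$ is a successor of $r$ and refutes $U$. Hence $r$ refutes $S_0\parallel\mathcal H_0$. □

**Theorem 3.2** (Cut elimination and completeness)**.** *For every grafted hypersequent $\mathcal G$, the following are equivalent:*

1. *$\mathcal G$ is derivable in $\mathcal R_{\mathsf{K5}}$;*
2. *$\mathcal G$ is derivable in $\mathcal R_{\mathsf{K5}}\mathsf{Cut}$;*
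3. *$\mathcal G$ is valid.*

*In particular, for every theorem $A$ of* K5*, the grafted hypersequent with trunk $\Rightarrow A$ and empty crown is derivable in $\mathcal R_{\mathsf{K5}}$.*

*Proof.* The first statement trivially implies the second. The second implies the third by Proposition 2.3, and the third implies the first by Lemma 3.1. Theorems of K5 hold in all Euclidean models, which gives the last claim. □

## 4 A Syntactic Procedure

The proof of the main theorem is now complete. Since [KL16] also shows how to transform a given derivation into a cut-free one, we supply such a transformation as well. This section uses neither the semantics nor Section 3.

The first lemma replaces the layering of derivations.

**Lemma 4.1** (Lifting)**.**

1. *If $\vdash S\parallel\mathcal H\mid U,X\mid U,Y$, then $\vdash S\parallel\mathcal H\mid U,X,Y$. In particular, duplicate components can be removed whatever the trunk.*
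2. *Suppose that $\mathsf{Cut_c}$ on the formula $A$ is admissible in $\mathcal R_{\mathsf{K5}}$. If $\vdash S\parallel\mathcal H\mid X,\mathsf FA$ and $\vdash S'\parallel\mathcal H'\mid Y,\mathsf TA$, then $\vdash S,S'\parallel\mathcal H\mid\mathcal H'\mid X,Y$.*

*Proof.* Each part is by induction on the sum of the depths of the given derivations. If all trunks are empty, use $\mathsf{IW}$ and $\mathsf{EC}$ for Part 1 and the assumption for Part 2.

Otherwise, one of the given derivations ends in a trunk rule. Read upwards, such a rule changes the crown at most by adding a component or by adding a formula to a component. So its premisses, if any, again have the required form, with $\mathcal H$, $\mathcal H'$, $X$ or $Y$ possibly enlarged. Apply the induction hypothesis to each of them and then apply the same rule. □

Call the rules of $\mathcal R_{\mathsf{K5}}$ other than weakening and contraction *logical*. The signed formulae displayed in the conclusion of a logical rule are *principal*.

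Fix a signed formula $a$, a *level* (trunk or crown), a sequent $Z$ and a hypersequent $\mathcal J$. A *marking* of a grafted hypersequent $\mathcal G$ selects any number of occurrences of $a$ at that level. Let $\mathcal G^*$ result from replacing each marked occurrence by $Z$ and adding one copy of $\mathcal J$ to the crown. Call a marked $\mathcal G$ *critical* if exactly one occurrence is marked, and some cut-free derivation of $\mathcal G$ ends in a logical rule with this occurrence principal.

**Lemma 4.2** (Replacement)**.** *If $\vdash\mathcal G^*$ for every critical $\mathcal G$, then $\vdash\mathcal G^*$ for every derivable $\mathcal G$ and every marking of it.*

*Proof.* By induction on the derivation of $\mathcal G$, for all markings at once.

Suppose first that the last rule is structural, or is logical with no marked principal occurrence. Carry the marks up to the premisses. Both copies of contracted material inherit its marks, and marks on weakened material disappear. Apply the induction hypothesis and then the same rule. If a marked occurrence was contracted, contract each member of $Z$ instead. This is legitimate because contexts are arbitrary, apart from the empty trunk of the crown rules, and the operation $*$ leaves an empty trunk empty.

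If a principal occurrence is marked, it is the only such occurrence. Unmark it and proceed as above. The resulting derivation ends in the same logical rule, with this occurrence still principal. Marking it alone therefore gives a critical grafted hypersequent. The assumption now yields $\mathcal G^*$ with a second copy of $\mathcal J$, which Lemma 4.1(1) removes. □

**Theorem 4.3** (Syntactic cut elimination)**.** *Every derivation in $\mathcal R_{\mathsf{K5}}\mathsf{Cut}$ can be effectively transformed into a derivation of the same grafted hypersequent in $\mathcal R_{\mathsf{K5}}$.*

*Proof.* It suffices to remove a cut whose premisses $\mathcal G_1,\mathcal G_2$ have cut-free derivations. We treat both cut rules together, by induction on the cut formula $A$.

Mark the cut occurrences, and write $\mathcal G_2$ as $Z,\mathsf TA\parallel\mathcal J$ or as $\varepsilon\parallel\mathcal J\mid Z,\mathsf TA$, according to the level. The conclusion of the cut is then $\mathcal G_1^*$. By Lemma 4.2, with $\mathcal G_2$ fixed, it suffices to treat critical $\mathcal G_1$. At the crown level a critical grafted hypersequent has an empty trunk, so it is again a legitimate cut premiss. Symmetrically, with such a $\mathcal G_1$ fixed, it suffices to treat critical $\mathcal G_2$.

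Thus both cut occurrences may be assumed principal. Since $\mathsf F\bot$ is never principal, four cases remain.

- **$A$ is a variable.** Both premisses are instances of $\mathsf{Init}$, and so is the conclusion.
- **$A$ is $B\wedge C$, $B\vee C$ or $B\to C$.** One of the two last rules has a single premiss, containing signed copies of $B$ and $C$. The other has two premisses, containing $B$ and $C$ respectively with the opposite signs. Cuts on $B$ and $C$ give the conclusion with the context of the latter rule doubled. Remove the duplicates by $\mathsf C$ or $\mathsf{IC}$ and Lemma 4.1(1).
- **$A=\Box B$, in the crown.** The last rules are $\mathsf K$ and $\mathsf 5$, with premisses $\varepsilon\parallel\mathcal H\mid\mathsf FB$ and $\varepsilon\parallel\mathcal H'\mid U,\mathsf TB$. A cut on $B$ and $\mathsf{EW}$ give the conclusion $\varepsilon\parallel\mathcal H\mid\mathcal H'\mid U\mid\varepsilon$.
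- **$A=\Box B$, in the trunk.** The last rules are $\Box_R$ and $\Box_L$, with premisses $S\parallel\mathcal H\mid\mathsf FB$ and $S'\parallel\mathcal H'\mid U,\mathsf TB$. Crown cuts on $B$ are admissible by the induction hypothesis. Hence Lemma 4.1(2) gives the conclusion $S,S'\parallel\mathcal H\mid\mathcal H'\mid U$.

Every step here and in the two lemmata is an explicit operation on derivations. □

## 5 Extensions to Seriality and Shift Reflexivity

The other calculi of [KL16] use the following rules, where $n\geq 0$ and $\mathsf{Ref}$ is the rule called $\mathsf T$ there:

$$\frac{S\parallel\mathcal H\mid\mathsf TA}{S,\mathsf T\Box A\parallel\mathcal H}\,\Box_L^{\mathsf D}\qquad
\frac{\varepsilon\parallel\mathcal H\mid U,\mathsf TA}{\varepsilon\parallel\mathcal H\mid U,\mathsf T\Box A}\,\mathsf{Ref}\qquad
\frac{\varepsilon\parallel\mathcal H\mid\mathsf TA_1,\dots,\mathsf TA_n,\mathsf FB}{\varepsilon\parallel\mathcal H\mid U,\mathsf T\Box A_1,\dots,\mathsf T\Box A_n,\mathsf F\Box B}\,\mathsf K_n$$

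Replacing $\mathsf 5$ and $\mathsf K$ in $\mathcal R_{\mathsf{K5}}$ by $\mathsf{Ref}$ and all $\mathsf K_n$ gives $\mathcal R_{\mathsf{KT}_\Box}$, the calculus for the normal logic axiomatised by $\Box(\Box p\to p)$. This axiom holds in *shift reflexive* models, where every successor of a world sees itself. Adding $\Box_L^{\mathsf D}$ to $\mathcal R_{\mathsf{K5}}$ and $\mathcal R_{\mathsf{KT}_\Box}$ gives $\mathcal R_{\mathsf{KD5}}$ and $\mathcal R_{\mathsf{KDT}_\Box}$. The corresponding additional axiom $\neg\Box\bot$ holds in *serial* models, where every world has a successor.

**Theorem 5.1** (The other three calculi)**.** *Theorem 3.2 holds for $\mathcal R_{\mathsf{KD5}}$, $\mathcal R_{\mathsf{KT}_\Box}$ and $\mathcal R_{\mathsf{KDT}_\Box}$ and their logics, with validity taken over serial Euclidean, shift reflexive, and serial shift reflexive models respectively.*

*Proof.* Proposition 2.3 used Euclideanness only for $\mathsf 5$ and $\mathsf K$, so for soundness we need only check the new rules. A world refuting the conclusion of $\Box_L^{\mathsf D}$ in a serial model, or of $\mathsf{Ref}$ in a shift reflexive model, also refutes the premiss.

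Suppose that $w$ refutes the conclusion of $\mathsf K_n$ in a shift reflexive model. Each component of the premiss is then refuted by a world one or two steps from $w$, and these worlds see themselves. Add a new world that sees exactly these worlds and is seen by none. It refutes the premiss. The enlarged model is shift reflexive, and it is serial if the old one was.

It remains to adapt Lemma 3.1.

*Shift reflexivity.* Replace Property 2 by the claim that $wRw$ for all $w\in M$. This makes the model shift reflexive. To prove it, let $\mathsf T\Box A\in w$. Then $\varepsilon\parallel\mathcal H\mid w,\mathsf TA$ is underivable by $(*)$ and $\mathsf{Ref}$, whence $\mathsf TA\in w$. For Property 3, let $\mathsf F\Box B\in w\in M$. Then $\varepsilon\parallel\mathcal H\mid w^\Box,\mathsf FB$ is underivable by $(*)$ and $\mathsf K_n$. So some member of $M$ includes $w^\Box,\mathsf FB$, and it is the required successor.

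*Seriality.* Members of $M$ see themselves, so only $r$ needs a successor. If $r^\Box$ is nonempty, add it to $\mathcal H_1$ as a further component. The rules $\Box_L$ and $\Box_L^{\mathsf D}$ move this component to the trunk, so $\varepsilon\parallel\mathcal H_1$ remains underivable. Any member of $M$ including $r^\Box$ is then a successor of $r$. If $r^\Box$ is empty, then $r$ sees all of $M$. Were $M$ empty, so would be $\mathcal H$, and $(*)$ would make $\varepsilon\parallel\varepsilon$, with one empty crown component, derivable. This contradicts soundness, since a single reflexive world refutes it. □

## 6 Conclusion

Cut elimination and cut-free completeness for the four calculi of Kuznets and Lellmann follow from one construction: maximise the trunk, transfer its modal content to the crown, and maximise the crown. The distinction between limbs and twigs is unnecessary for this purpose, because the contents of a component determine whether the root sees it. For K5, a syntactic procedure needs only the lifting and replacement lemmata. For the other three calculi we have given only the semantic argument.
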